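\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}}

\title{Parallel Balanced Allocations:\\ The Case of Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lenzen, Parter and Yogev showed that $m$ balls that sample $n$ bins uniformly can reach a maximal load of $m/n+O(1)$ in $O(\log\log(m/n)+\log^* n)$ parallel rounds. We ask whether constant error in doubly logarithmic time depends on uniformity. In our setting, an adversary gives each ball its own distribution over the bins, and the ball may contact and join only bins in its support. Every bin $b$ should receive about $\mu_b$ balls, where $\mu_b$ is its expected load under independent sampling. We count rounds only, and do not restrict the number or size of messages.

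We give a randomized algorithm that achieves load $\mu_b\pm O(1)$ at every bin in $(\log\log n)^{O(1)}$ rounds with high probability, for all $m$ and all distributions. By the known lower bound for sinkless orientation, this is optimal up to the exponent. For polylogarithmic error, $O(\log\log n)$ rounds suffice.

As a special case, we obtain degree splitting with constant discrepancy in $(\log\log n)^{O(1)}$ randomized LOCAL rounds on all graphs. The previous algorithms with a doubly logarithmic dependence on $n$ need time at least linear in the maximum degree to reach constant discrepancy.
\end{abstract}

\section{Introduction}
Suppose that $m$ balls are thrown independently into $n$ bins, ball $u$ according to its own distribution $x_u$. Bin $b$ expects $\mu_b=\sum_u x_{ub}$ balls, and its load may well deviate from this by order $\sqrt{\mu_b}$. A central planner does much better. By the integrality of network flows, the balls can be placed inside their supports so that every load differs from $\mu_b$ by less than $1$. In this paper, we ask how many rounds of communication between balls and bins are needed to come within a constant of the planner.

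\paragraph{Uniform Choices.}
Parallel balls-into-bins algorithms were introduced by Adler et al.~\cite{ACMR98}. For $m=n$, Lenzen and Wattenhofer~\cite{LW16} achieve constant load in $\log^* n+O(1)$ rounds. For $m\gg n$, Lenzen, Parter and Yogev~\cite{LPY19} achieve maximal load $m/n+O(1)$ in $O(\log\log(m/n)+\log^* n)$ rounds. Their bins deliberately accept slightly too few balls. The rejected balls form a reserve that shrinks polynomially in every round and evens out the random fluctuations.

\paragraph{Arbitrary Choices.}
This works because every ball in the reserve is equally useful to every bin. If a job can run only on the few machines that hold its data, then a surplus in one part of the system cannot simply be thrown at a deficit in another. Balls with differing distributions appear in~\cite{LPY19} only as an obstacle to extending a lower bound, and there the algorithm chooses the distributions. We make them part of the input. Their supports may have any sizes and overlap in any pattern, and the values $\mu_b$ need not be related.

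\paragraph{Our Results.}
A ball knows only its own distribution and may exchange messages with the bins in its support. The \emph{error} of an allocation is the largest difference, in absolute value, between the load of a bin $b$ and $\mu_b$. Our main result is that constant error requires no assumption on the distributions.

\begin{theorem}\label{thm:main}
There is a randomized algorithm, using messages of unbounded size, that for any number of balls with any distributions places every ball in its support with error $O(1)$ within $(\log\log n)^{O(1)}$ rounds, with high probability (w.h.p.).
\end{theorem}

The first phase of the algorithm gives a faster, coarser allocation.

\begin{theorem}\label{thm:fast}
In the same setting, error $(\log n)^{O(1)}$ can be achieved within $O(\log\log n)$ rounds w.h.p.
\end{theorem}

Both guarantees are two-sided and independent of $m$. They do not subsume the result of~\cite{LPY19}, whose algorithm sends only $O(m)$ short messages. Our difficulty is a different one: information travels only along the supports.

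The $\log^* n$ term of the uniform case cannot be retained. This follows directly from the lower bound of Brandt et al.~\cite{BFH16}.

\begin{theorem}\label{thm:lower}
For every constant $E$, achieving error at most $E$ w.h.p.\ requires $\Omega(\log\log n)$ rounds, even if $m=O(n)$, every ball is uniform on two bins, and all $\mu_b$ are equal.
\end{theorem}

\paragraph{Degree Splitting.}
A ball that is uniform on two bins is an edge of a graph, and placing it means orienting the edge. This special case is the degree splitting problem~\cite{GS17,GHK20}. The best randomized bound we know of is due to Maus, Nolin and Schager~\cite{MNS26}. They make indegree and outdegree differ by at most $\varepsilon d(v)+2$ at each vertex $v$ of degree $d(v)$, in $O(\varepsilon^{-1}10^{\log^*(1/\varepsilon)}\log\log n)$ rounds. For constant discrepancy, this is at least linear in the maximum degree $\Delta$. The recent local lemma algorithm of Flin et al.~\cite{FGH26} runs in $(\log\log n)^{O(1)}$ rounds for all $\Delta$, but the splittings derived from it there have discrepancy $O(\sqrt{\Delta\log\Delta})$.

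\begin{corollary}\label{cor:split}
In the LOCAL model, $(\log\log n)^{O(1)}$ rounds suffice w.h.p.\ to orient the edges of any $n$-vertex graph so that indegree and outdegree differ by $O(1)$ at every vertex. The same holds for coloring the edges red and blue so that the red and blue degrees differ by $O(1)$.
\end{corollary}

Open Problem~I of~\cite{MNS26} asks whether the factor $\varepsilon^{-1}$ in their deterministic running time can be improved. For randomized algorithms, the corollary removes this factor altogether, at the price of a larger additive constant and a higher power of $\log\log n$.

\paragraph{Additional Related Work.}
Sequential allocation with choices restricted by a graph was studied by Kenthapadi and Panigrahy~\cite{KP06}. Clementi, Natale and Ziccardi~\cite{CNZ20} analyze a parallel threshold protocol that takes $O(\log n)$ rounds on almost regular client--server graphs of large degree. For arbitrary client--server graphs, \cite{ABL20,BGW26} give multiplicative approximations of the optimal load in polylogarithmic time. These works also allow weighted jobs and must find a good fractional solution, whereas ours is given.

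\subsection{Our Approach in a Nutshell}
We regard the distributions as a fractional allocation and round it gradually. As in~\cite{LPY19}, each step commits most of the remaining mass at random and keeps a reserve to repair the resulting error. The repair is now a flow between nearby bins, whose capacity is the size of the reserve.

\paragraph{Large Degrees.}
Two effects make a local repair possible. If two bins are joined by many routes, then the errors on these routes mostly cancel, and what is left can be sent back cheaply. If no two bins are joined by many routes, then errors disperse quickly and cancel against the errors of other bins. Applied to single balls, this dichotomy can leave constant variance at each bin, which is too much for a bound on all $n$ bins. Applied to routes of length two, it leaves a polynomially small error. In $O(\log\log n)$ rounds we arrive at an instance of polylogarithmic density.

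\paragraph{Small Degrees.}
Below this density, concentration at individual bins is too weak. We reduce to balls with two bins and remove all short cycles. We then round along short paths, which bounds the error at each bin in the worst case and so keeps the repair within capacity. Concentration is needed only after the error has diffused for $O(\log\log n)$ steps, by which time it is spread over polylogarithmically many bins.

Several ingredients are standard: cancelling cycles in a fractional assignment~\cite{LST90}, merging two fractional values at random~\cite{Sri01,AS04}, rounding one bit at a time~\cite{BS84,Fis17}, path decompositions~\cite{GHK20}, and thinning by repeated splitting~\cite{BGK19}. The cancellation of rounding errors under diffusion is familiar from discrete load balancing~\cite{SS12}. Our contribution is the two repair procedures, whose running times depend on neither the expansion nor the degrees of the input.

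\section{Preliminaries}
\begin{definition}
An event holds \emph{w.h.p.} if its probability is at least $1-n^{-\beta}$, where the constant $\beta$ can be chosen freely. Hidden constants may depend on $\beta$.
\end{definition}

We assume that $n$ exceeds a suitable constant, and take union bounds over $n^{O(1)}$ events without comment. We use the inequalities of Chernoff, Bernstein and Azuma in the following forms.

\begin{lemma}\label{lem:tails}
Let $X=\sum_i X_i$. Each of the following bounds holds w.h.p.
\begin{enumerate}
\item[(a)] If the $X_i\in[0,B]$ are independent, then $\E X/2-O(B\log n)\le X\le 2\E X+O(B\log n)$.
\item[(b)] If the $X_i$ are independent and centered, and $\E|X_i|^k\le k!\,v_iB^{k-2}$ for all $k\ge2$, then $|X|=O\big(\sqrt{\sum_i v_i\cdot\log n}+B\log n\big)$.
\item[(c)] If the $X_i$ are martingale differences with $|X_i|\le a_i$, where $a_i$ is determined before step $i$ and always $\sum_i a_i^2\le V$, then $|X|=O(\sqrt{V\log n})$.
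\end{enumerate}
\end{lemma}

We need two algorithms for the LOCAL model, on graphs of size $n^{O(1)}$.

\begin{theorem}[\cite{Gha16,RG20}]\label{thm:mis}
A maximal independent set of a graph with maximum degree $\Delta$ can be computed in $O(\log\Delta)+(\log\log n)^{O(1)}$ rounds w.h.p.
\end{theorem}

\begin{theorem}[\cite{GS17}; see {\cite[Corollary 2.3 and the proof of Lemma 2.4]{GHK20}}]\label{thm:so}
Any multigraph can be oriented in $O(\log\log n)$ rounds so that w.h.p.\ every vertex $v$ has outdegree at least $\lfloor d(v)/3\rfloor$.
\end{theorem}

The next lemma is a weak form of the path decomposition of~\cite{GHK20}. Paths may repeat vertices and may be closed.

\begin{lemma}\label{lem:paths}
For $0<\varepsilon\le1/2$, the edges of a multigraph can be partitioned w.h.p.\ in $O(\varepsilon^{-2}\log\log n)$ rounds into paths of length $O(\varepsilon^{-2})$, with at most $\varepsilon d(v)+5$ path ends at each vertex $v$.
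\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:so}. Let each vertex pair up its outgoing edges and join each pair into one virtual edge. This takes a degree $d$ to at most $d-2\lfloor d/6\rfloor\le(2d+5)/3$, and at most doubles the lengths. Repeat $\lceil\log_{3/2}(1/\varepsilon)\rceil$ times.
\end{proof}

Taking $\varepsilon=1/3$ and directing each path gives every vertex indegree and outdegree at least $d(v)/3-3$. We call such an orientation \emph{fair}.

\section{An Algorithm with Polylogarithmic Error}\label{sec:large}

\paragraph{The Model.}
In one round, each ball sends messages to bins in its initial support, and the bins reply. Messages and local computation are unrestricted, and all participants know $n$. Up to a factor of two in time, this is the LOCAL model on the bipartite support graph. Identifiers, where needed, are drawn at random.

\paragraph{High-Level Description.}
We maintain a \emph{fractional allocation} $x$, consisting of one distribution $x_u$ per ball. Supports never grow. The load of bin $b$ is $\sum_u x_{ub}$, and an operation has error $E$ if it changes every load by at most $E$. Define the \emph{weight} of a pair of distinct bins and the \emph{degree} of a bin by
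\[
w_{ab}=\sum_u x_{ua}x_{ub},\qquad d_a=\sum_{b\ne a}w_{ab}=\sum_u x_{ua}(1-x_{ua}).
\]
We put $w_{aa}=0$ and write $w(T)$ for the total weight of a set $T$ of pairs. Every pair is \emph{owned} by one of its two bins, and $x$ is \emph{$K$-sparse} if each bin owns total weight at most $K$. The algorithm lowers $K$ to $K^{0.97}$ in a constant number of rounds.

A \emph{flow} is an antisymmetric array $f$, where $f_{ab}$ is the mass moved from $a$ to $b$. With $e_b$ denoting the unit vector of bin $b$, it changes the loads by
\[
\partial f=\tfrac12\sum_{a,b}f_{ab}(e_b-e_a).
\]
Throughout, $\Lambda$ is $\log n$ times a sufficiently large constant.

\paragraph{The Basic Step.}
The step is given a set $S$ of pairs of bins and a reserve fraction $\rho\in(0,1)$.
\begin{enumerate}
\item Each ball $u$ takes a copy of $x_u$ and, independently of the other balls, goes through the pairs $\{a,b\}\in S$ in a fixed order. Let $p$ and $q$ be its current masses on $a$ and $b$. If $p+q>0$, it puts all of $p+q$ on $a$ with probability $p/(p+q)$, and on $b$ otherwise. Call the result $y_u$, and let $\xi$ be the flow formed by the moves of all balls.
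\item The bins choose a flow $f$ with $|f_{ab}|\le\rho w_{ab}$, which may depend on $\xi$. Put $\theta_{ab}=(1-\rho)f_{ab}/(\rho w_{ab})$, with $0/0=0$.
\item Each ball replaces $x_u$ by
\[
x'_{ub}=(1-\rho)\,y_{ub}+\rho\,x_{ub}\Big(1+\sum_a x_{ua}\theta_{ab}\Big).
\]
\end{enumerate}

\paragraph{The Algorithm $\A_{sparse}$:}
\begin{enumerate}
\item Each ball sends $x_u$ to one bin of its support. That bin forms the bipartite graph of the positive entries it has received. While this graph has a cycle, it alternately raises and lowers the entries on the cycle by a common amount until one vanishes. It returns the results to the balls. Set $K=n^2$ and choose owners arbitrarily.
\item While $K\ge\Lambda^{175}$, put $M=K^{1/25}$ and do the following.
\begin{enumerate}
\item Perform $72$ basic steps, each with $\rho=M^{-1/3}/32$, $f=-\xi$, and $S$ the set of pairs of current weight at least $M/20$.
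\item Let $H=\{a:d_a\ge M^{24}\}$. Perform one basic step with $\rho=1/M$, $S$ the set of pairs inside $H$, and $f$ as in Claim~\ref{cl:repair} below.
\item Give every pair not inside $H$ an owner outside $H$. Replace $K$ by $K^{0.97}$.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:sparse}
W.h.p., $\A_{sparse}$ takes $O(\log\log n)$ rounds, has error $O(1)$, and ends with a $\Lambda^{175}$-sparse allocation in which at most $n^2$ balls are not integral.
\end{lemma}

We prove the lemma by a series of claims. In the analysis of a basic step we condition on its input $x$, and ``fixed'' means determined before the step.

\begin{claim}\label{cl:merge}
We have $\E y_u=x_u$. For $a\neq b$, the product $y_{ua}y_{ub}$ is zero if $\{a,b\}\in S$, and has mean $x_{ua}x_{ub}$ otherwise. Moreover, for every fixed real array $g$, w.h.p.
\begin{equation}\label{eq:conc}
\Big|\sum_{a,b}g_{ab}\xi_{ab}\Big|\le\Lambda\Big(\sqrt{\textstyle\sum_{a,b}g_{ab}^2w_{ab}}+\max_{a,b}|g_{ab}|\Big).
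\end{equation}
\end{claim}
\begin{proof}
When a ball processes $\{a,b\}$, the mass it moves from $a$ to $b$ has mean $0$, second moment $pq$, and absolute value at most $1$. So every mass is a martingale. The product of the masses on $a$ and $b$ is a martingale until $\{a,b\}$ is processed, because any other pair changes at most one factor. Processing $\{a,b\}$ makes the product zero, and a zero mass stays zero. This proves the statements about $y_u$.

Put $h_{ab}=g_{ab}-g_{ba}$ and $\gamma=2\max|g_{ab}|$. The sum in~\eqref{eq:conc} equals $\sum_uX_u$, where the $X_u$ are independent and each is the final value of a martingale with increments at most $\gamma$ in absolute value. By the previous paragraph,
\[
\sigma_u^2:=\E X_u^2=\sum_{\{a,b\}\in S}h_{ab}^2x_{ua}x_{ub}.
\]
Likewise, at any time the remaining increments have total conditional variance at most $\gamma^2/2$, since the products of the current masses sum to at most $1/2$.

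By Kolmogorov's maximal inequality, the martingale ever exceeds $\gamma$ in absolute value with probability at most $\sigma_u^2/\gamma^2$. When it first exceeds a level $t$, it is at most $t+\gamma$. By the same inequality, it then goes on to exceed $t+3\gamma$ with probability at most $1/8$. Hence $\Pr[|X_u|>(3j+1)\gamma]\le8^{-j}\sigma_u^2/\gamma^2$ for all $j\ge0$. Using $(j+1)^k\le k!\exp(j+1)$, we get for $k\ge2$ that
\[
\E|X_u|^k\le\sigma_u^2\gamma^{k-2}\Big(1+\sum_{j\ge0}(3j+4)^k8^{-j}\Big)=O\big(k!\,\sigma_u^2(4\gamma)^{k-2}\big).
\]
As $\sum_u\sigma_u^2\le2\sum_{a,b}g_{ab}^2w_{ab}$, Lemma~\ref{lem:tails}(b) yields~\eqref{eq:conc}.
\end{proof}

\begin{claim}\label{cl:step}
A basic step produces a fractional allocation and changes the loads by $(1-\rho)\partial(\xi+f)$. For every fixed set $T$ of pairs, the new weights satisfy w.h.p.
\[
w'(T)\le2w(T\setminus S)+16\rho\,w(T)+\Lambda .
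\]
\end{claim}
\begin{proof}
Since $|\theta_{ab}|\le1$, we have $0\le x'_{ub}\le y_{ub}+2\rho x_{ub}$. Since $\theta$ is antisymmetric, $\sum_bx'_{ub}=1$. The load of $b$ changes by $(1-\rho)(\partial\xi)_b+\rho\sum_aw_{ab}\theta_{ab}$, as claimed. Whatever $f$ is,
\[
w'(T)\le\sum_u\ \sum_{\{a,b\}\in T}(y_{ua}+2\rho x_{ua})(y_{ub}+2\rho x_{ub}).
\]
The inner sums are independent and lie in $[0,9/2]$. By Claim~\ref{cl:merge}, their total mean is at most $w(T\setminus S)+8\rho w(T)$. Now apply Lemma~\ref{lem:tails}(a).
\end{proof}

Inside the loop we have $M\ge\Lambda^7$, so $M$ exceeds any constant that we need.

\begin{claim}\label{cl:pairs}
If $x$ is $M^{25}$-sparse, then w.h.p.\ Step~2(a) is well defined, has error $0$, and ends with an $O(M^{25})$-sparse allocation in which all weights are at most $M$.
\end{claim}
\begin{proof}
The flow $\xi$ vanishes outside $S$. On $S$, inequality~\eqref{eq:conc} gives
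\[
|\xi_{ab}|\le\Lambda(\sqrt{w_{ab}}+1)\le9\Lambda M^{-1/2}w_{ab}\le\rho w_{ab}.
\]
So $f=-\xi$ is admissible, and no load changes. By Claim~\ref{cl:step}, a pair in $S$ gets weight at most $M^{-1/3}w_{ab}/2+\Lambda$, and any other pair gets weight at most $18M/20+\Lambda\le M$. A bound $W$ on all weights thus improves to $\max\{M,M^{-1/3}W\}$. Starting from $M^{25}$, it reaches $M$ in $72$ steps. Each step multiplies the bound on the sparsity by at most $19$.
\end{proof}

The next claim is the core of this section.

\begin{claim}\label{cl:repair}
Suppose that all weights are at most $M$. Then in Step~2(b) the bins can compute in $O(1)$ rounds a flow $f$ such that w.h.p.\ $|f_{ab}|\le w_{ab}/M$ for all $a,b$, and $\|\partial(\xi+f)\|_\infty\le1/M$.
\end{claim}
\begin{proof}
For $a\in H$, let $P_{ac}=w_{ac}/d_a\le M^{-23}$. Define the two-step weights
\[
U_{bc}=\sum_{a\in H}\frac{w_{ab}w_{ac}}{d_a}\quad(b\ne c),\qquad U_{bb}=0,
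\]
and put $\lambda=2\Lambda M^{-3}$. A \emph{transfer} sends, for each ordered pair $(b,c)$, an amount of absolute value at most $\lambda(U_{bc}+w_{bc})$ from $b$ to $c$. We realize it as a flow by dividing this amount among the direct route and the routes $b,a,c$, in proportion to $w_{bc}$ and the terms $w_{ab}w_{ac}/d_a$. A pair $\{a,c\}$ then carries at most $2\lambda w_{ac}$ from each of three kinds of routes: direct ones, those with middle $a$, and those with middle $c$. Our flow $f$ is the sum of four transfers, so $|f_{ac}|\le24\lambda w_{ac}\le w_{ac}/M$.

The flow $\xi$ lives on $H$. Substituting $e_b-e_a=\sum_cP_{ac}\big((e_c-e_a)+(e_b-e_c)\big)$ gives
\begin{equation}\label{eq:split}
\partial\xi=\sum_{a\in H}\sum_c\alpha_aP_{ac}(e_c-e_a)+\sum_{c\ne b}\eta_{cb}(e_b-e_c),
\end{equation}
where $\alpha_a=\frac12\sum_b\xi_{ab}$ and $\eta_{cb}=\frac12\sum_{a\in H}P_{ac}\xi_{ab}$.

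\emph{First transfer.} By~\eqref{eq:conc}, $|\alpha_a|\le\Lambda\sqrt{d_a}\le\lambda d_a$, and hence $|\alpha_aP_{ac}|\le\lambda w_{ac}$. One transfer therefore cancels the first sum in~\eqref{eq:split}.

\emph{Second transfer.} Call a pair $(c,b)$ of distinct bins \emph{heavy} if $U_{cb}\ge M^{-11}$, and \emph{light} otherwise. Since $\sum_{a\in H}P_{ac}^2w_{ab}\le M^{-23}U_{cb}$, inequality~\eqref{eq:conc} shows for heavy pairs that
\[
|\eta_{cb}|\le\Lambda\big(\sqrt{M^{-23}U_{cb}}+M^{-23}\big)\le2\Lambda M^{-6}U_{cb}\le\lambda U_{cb}.
\]
One transfer cancels all their terms. The remaining error is
\[
z=\sum_{(c,b)\text{ light}}\eta_{cb}(e_b-e_c).
\]

\emph{Bounds on $z$.} Let $\ell_b=\sum_{c:(c,b)\text{ light}}U_{cb}$. For a fixed vector $\varphi$ we have $\langle\varphi,z\rangle=\sum_{a,b\in H}g_{ab}\xi_{ab}$ with
\[
g_{ab}=\frac12\sum_{c:(c,b)\text{ light}}P_{ac}(\varphi_b-\varphi_c).
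\]
Here $|g_{ab}|\le\|\varphi\|_\infty$, and by Cauchy--Schwarz,
\[
\sum_{a,b\in H}g_{ab}^2w_{ab}\le\frac14\sum_{(c,b)\text{ light}}U_{cb}(\varphi_b-\varphi_c)^2\le\sum_b\ell_b\varphi_b^2 .
\]
Thus, w.h.p.,
\begin{equation}\label{eq:z}
|\langle\varphi,z\rangle|\le\Lambda\Big(\sqrt{\textstyle\sum_b\ell_b\varphi_b^2}+\|\varphi\|_\infty\Big).
\end{equation}
Let $H'=\{b:d_b\ge M^{18}\}\supseteq H$. For $v\notin H'$ and $\varphi=e_v$ we have the better bound $|g_{ab}|\le P_{av}$, and
$\sum_{a\in H}P_{av}^2d_a\le M^{-23}d_v\le M^{-5}$. So~\eqref{eq:conc} gives
\begin{equation}\label{eq:low}
|z_v|\le2\Lambda M^{-5/2}\qquad(v\notin H').
\end{equation}

\emph{Third transfer.} For $b\in H'$, define
\[
C_{bv}=U_{bv}\cdot\mathbf 1[(b,v)\text{ is light}]+M^{-12}w_{bv}\le2M^{-11},\qquad C_b=\sum_vC_{bv}\ge\max\{\ell_b,M^6\}.
\]
Each $b\in H'$ sends $z_bC_{bv}/C_b$ to every bin $v$. This is a transfer, because~\eqref{eq:z} gives $|z_b|\le\Lambda(\sqrt{C_b}+1)\le\lambda C_b$.

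Bin $v$ receives $s_v=\langle\varphi,z\rangle$, where $\varphi_b=C_{bv}/C_b$ on $H'$ and $\varphi_b=0$ elsewhere. Put $\tau_v=\sum_{b\in H'}C_{bv}/C_b$. Then $\sum_b\ell_b\varphi_b^2\le2M^{-11}\tau_v$, so by~\eqref{eq:z},
\[
|s_v|\le\Lambda\big(\sqrt{2M^{-11}\tau_v}+2M^{-11}\big)\le\lambda(1+\tau_v).
\]

\emph{Fourth transfer.} When degrees are uneven, $\tau_v$ can be large, and $v$ has to hand its error back. Let $r_v=s_v/(1+\tau_v)$, so that $|r_v|\le\lambda$. Each bin $v$ sends $r_vC_{bv}/C_b$ to every $b\in H'$, which again is a transfer. Of the amount $s_v$, bin $v$ keeps exactly $r_v$. Each $b\in H'$ receives a convex combination of the $r_v$.

In the end, the error is at most $2\lambda$ on $H'$. By~\eqref{eq:low}, it is at most $\lambda+2\Lambda M^{-5/2}$ elsewhere. Both bounds are less than $1/M$. Finally, each $f_{ab}$ depends only on the distributions and moves of balls within constant distance of $a$.
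\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Step~1 changes no load. It leaves each bin with a forest, and a forest on balls and $n$ bins has fewer than $n$ balls of degree at least two. So at most $n^2$ balls are not integral, and the allocation is $n^2$-sparse.

Suppose that an iteration starts with a $K$-sparse allocation. By Claims~\ref{cl:step}--\ref{cl:repair}, it has error at most $1/M\le\Lambda^{-7}$. Apply Claim~\ref{cl:step} to Step~2(b) and to the set of pairs that a bin $a$ owns after Step~2(c). If $a\notin H$, these pairs had weight at most $d_a<M^{24}$. If $a\in H$, they all lie in $S$ and had weight $O(M^{25})$. In both cases, their new weight is $O(M^{24})=O(K^{0.96})$, which is at most $K^{0.97}$. The loop therefore maintains $K$-sparsity. It has $O(\log\log n)$ iterations of $O(1)$ rounds each.
\end{proof}

In a sparse allocation, a bin can still have a large degree. Such a bin has many neighbors, however, and each of them can absorb a constant amount of its error.

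\begin{lemma}\label{lem:sample}
Let $x$ be $K$-sparse with $K\ge\log n$, and let $Q\ge1$ be an integer. In $O(1)$ rounds, all entries can be made multiples of $1/Q$ so that w.h.p.\ the error is $O(1+K\log n/Q)$ and, for every bin $a$, only $O(KQ^2)$ balls have a pair owned by $a$ in their support.
\end{lemma}
\begin{proof}
Cut each ball $u$ into $Q$ pieces of mass $1/Q$. Independently, each piece draws a bin from $x_u$, and with probability $1/K$ it draws a second one. A piece that has drawn two distinct bins is \emph{flexible}. It is provisionally divided equally between them, and the bin that does \emph{not} own the pair will decide which of the two gets it. Any other piece goes to the bin it drew.

The provisional load of bin $v$ has the correct mean. Its variance is at most $d_v/Q$, since a $[0,1]$-valued variable with mean $p$ has variance at most $p(1-p)$. By Lemma~\ref{lem:tails}(b), its deviation is
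\[
O\big(\sqrt{d_v\log n/Q}+\log n/Q\big)\le\frac{d_v}{2K}+O(K\log n/Q).
\]
The number of pieces on which $v$ decides has mean at least $2Q(d_v-K)/K$, so w.h.p.\ it is at least $Qd_v/K-Q-O(\log n)$. Each decision changes the load of $v$ by $\pm1/(2Q)$, as $v$ prefers. Hence $v$ can bring its deviation down to $O(1+K\log n/Q)$. The number of flexible pieces whose pair is owned by $v$ has mean at most $2Q$. W.h.p., the decisions on these change the load of $v$ by only $O(1+\log n/Q)$.

Ball $u$ draws at most $2Q$ bins, so it draws both $a$ and $b$ with probability at most $4Q^2x_{ua}x_{ub}$. Summing over the balls and the pairs owned by $a$, and applying Lemma~\ref{lem:tails}(a), proves the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Run $\A_{sparse}$ and apply Lemma~\ref{lem:sample} with $K=\Lambda^{175}$ and $Q=1$.
\end{proof}

\section{An Algorithm with Constant Error}\label{sec:small}
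We first treat balls with two bins. We view them as the edges of a loopless multigraph of size $n^{O(1)}$, in which $d(v)$ is the ordinary degree. Each edge divides one unit of mass between its endpoints, and \emph{allocating} it means giving all of this mass to one of them. An edge is \emph{even} if it has mass $1/2$ on each endpoint. In this section, owners are assigned to individual edges.

\subsection{Two Rounding Tools}

\begin{claim}\label{cl:bits}
For $0<\varepsilon\le1/2$, all edges can be allocated in $\varepsilon^{-O(1)}\log\log n$ rounds so that w.h.p.\ the load changes $z$ satisfy $|z_v|\le2\varepsilon d(v)+5$. Moreover, for every fixed vector $\varphi$, w.h.p.
\[
|\langle\varphi,z\rangle|=O\Big(\sqrt{\log n\cdot\textstyle\sum_vd(v)\varphi_v^2}\Big).
\]
\end{claim}
\begin{proof}
Let $B=\lceil\log_2(1/\varepsilon)\rceil$. Each edge first rounds its masses to adjacent multiples of $2^{-B}$, independently and without bias. This changes the load of $v$ by at most $\varepsilon d(v)$.

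For $j=B,\dots,1$, apply Lemma~\ref{lem:paths} to the edges whose masses are odd multiples of $2^{-j}$. Each path picks a direction by a fair coin, and each of its edges shifts mass $2^{-j}$ in that direction. All masses become multiples of $2^{1-j}$ in $[0,1]$. Loads change only at path ends, by at most $2^{-j}(\varepsilon d(v)+5)$ at $v$. Summing over $j$ gives the first bound.

The sum $\langle\varphi,z\rangle$ evolves as a martingale, which we stop if a call to Lemma~\ref{lem:paths} fails. A path at level $j$ with ends $a,b$ contributes an increment of size $2^{-j}|\varphi_a-\varphi_b|$. In the initial rounding, an edge $\{a,b\}$ contributes at most $2^{-B}|\varphi_a-\varphi_b|$. At most $d(v)$ ends lie at $v$ on each level, so the squares of these bounds sum to $O(\sum_vd(v)\varphi_v^2)$. Apply Lemma~\ref{lem:tails}(c).
\end{proof}

The second tool removes a small relative error from a sparse graph.

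\begin{claim}\label{cl:donate}
Suppose that each vertex owns at most $L\ge2$ edges, and that each edge has mass at least $1/4$ on both endpoints. In $O(\log L\cdot\log\log n)$ rounds, we can find w.h.p.\ a set $J$ of edges with the following property. Whenever the edges outside $J$ are allocated with error at most $d(v)/(12L^2)+E$ at each vertex $v$, the edges of $J$ can be allocated in $O(1)$ rounds so that the total error is at most $E+3$.
\end{claim}
\begin{proof}
The \emph{far end} of an edge is the endpoint that does not own it. Start with all edges in $J$, and repeat the following $\lceil\log_2L\rceil$ times. Each vertex pairs up the edges of $J$ that it owns, leaving at most one unpaired. A pair with a common far end drops one of its edges. Every other pair is regarded as a virtual edge between its two far ends. We orient the virtual edges fairly, and each such pair keeps only the edge whose far end is the head.

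If $v$ is the far end of $q$ edges of $J$ before an iteration, then it is the far end of at least $q/3-3$ afterwards. Initially $q\ge d(v)-L$, and $3^{\lceil\log_2L\rceil}\le3L^2$. So in the end $q\ge d(v)/(3L^2)-5$, while each vertex owns at most one edge of $J$.

Each vertex decides on the $q$ edges of which it is the far end. Taking all of them raises its load by at least $q/4$, taking none lowers it by at least $q/4$, and the options in between are one unit apart. It can thus reduce its error to at most $E+2$. The edge of $J$ that it owns adds at most $1$.
\end{proof}

\subsection{Graphs of Polylogarithmic Degree}

\begin{lemma}\label{lem:small}
There is an absolute constant $E_0$ such that, given a bound $\Delta=(\log n)^{O(1)}$ on the degrees, even edges can be allocated with error at most $E_0$ in $(\log\log n)^{O(1)}$ rounds w.h.p.
\end{lemma}

Assume $\Delta\ge2$. Let $T=\lceil\log_{6/5}\Delta\rceil$, let $k$ be a sufficiently large constant multiple of $\lceil\log\log n\rceil$, and put $D=400kT$.

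\paragraph{The Algorithm $\A_{small}$:}
\begin{enumerate}
\item Find a maximal set of edge-disjoint cycles of length at most $2k+1$, counting two parallel edges as a cycle. Direct each of these cycles and allocate its edges to their heads. Let $F$ be the set of remaining edges. Vertices of degree less than $16$ in $F$ are called \emph{absorbing}.
\item Repeat $T$ times:
\begin{enumerate}
\item Let $H$ be the set of vertices of degree at least $D$ in $F$. Orient the induced graph $F[H]$ fairly. Each vertex moves half of its outgoing edges, rounded down, from $F$ to a new set $R$.
\item Allocate $R$ by Claim~\ref{cl:bits} with $\varepsilon=1/D$. The \emph{excess} of $v$ is its resulting load change $z_v$.
\item Repeat $k$ times: all non-absorbing vertices simultaneously pass on their entire excess, in equal shares over their edges in $F$. A share is passed by shifting that much of the edge's mass.
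\end{enumerate}
\item Recompute $H$. Give each edge of $F$ an owner, outside $H$ if possible. Find $J\subseteq F$ by Claim~\ref{cl:donate} with $L=D$. Allocate $F\setminus J$ by Claim~\ref{cl:bits} with $\varepsilon=1/(24D^2)$, and then allocate $J$.
\end{enumerate}

Within an iteration, we write $d(v)$ and $d'(v)$ for the degree in $F$ before and after Step~2(a), and $h(v)$ for the degree in $F[H]$ before it. By fairness, a vertex $v\in H$ loses at least $h(v)/6-2$ of its edges in $F[H]$ and keeps at least $h(v)/6-2$ of them. In particular,
\[
d'(v)\ge d(v)/6-2\ge d(v)/7\ge16\qquad(v\in H).
\]
Vertices outside $H$ lose no edges. So non-absorbing vertices always have degree at least $16$.

\begin{claim}\label{cl:room}
W.h.p., every edge of $F$ has mass at least $1/4$ on both endpoints throughout Step~2.
\end{claim}
\begin{proof}
Outside $H$ we have $z_v=0$. Inside $H$, Claim~\ref{cl:bits} gives
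\[
|z_v|\le2d(v)/D+5\le7d(v)/D\le49d'(v)/D.
\]
Thus the first shares are at most $49/D$ in absolute value. Every later share is an average of earlier shares and zeros, so it obeys the same bound. In total, the masses of an edge change by at most $2kT\cdot49/D<1/4$.
\end{proof}

\begin{claim}\label{cl:diffuse}
W.h.p., Step~2 has error at most $4$.
\end{claim}
\begin{proof}
An absorbing vertex has fewer than $16$ edges, and they all stay in $F$. For such vertices the bound follows from Claim~\ref{cl:room}.

Let $v$ be non-absorbing. One iteration changes its load by $\sum_az_ap(a,v)$, where $p(a,v)$ is the probability that a simple random walk on $F$ from $a$ avoids absorbing vertices and is at $v$ after $k$ steps. These coefficients are fixed before Step~2(b).

After Step~1 there are no cycles of length at most $2k+1$, so the vertices within distance $k$ of $v$ induce a tree. A walk of length $k$ that ends at $v$ stays in this tree, and at least $k/2$ of its steps lead towards $v$. From a non-absorbing vertex, a step does so with probability at most $1/16$. A union bound over the positions of these steps gives
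\[
p(a,v)\le2^k\cdot16^{-k/2}=2^{-k}.
\]
By reversibility, $d'(a)p(a,v)=d'(v)p(v,a)$, and hence $\sum_ap(a,v)\le\Delta$. Therefore $\sum_ad(a)p(a,v)^2\le\Delta^22^{-k}$. By Claim~\ref{cl:bits}, the iteration changes the load of $v$ by $O(\Delta2^{-k/2}\sqrt{\log n})$ w.h.p. This is at most $1/T$ by the choice of $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Step~1 has error $0$, since a vertex on a directed cycle trades two halves for one whole edge. The set $H$ only shrinks, and each iteration takes $h(v)$ to at most $5h(v)/6+2$. So in Step~3, the degrees in $F[H]$ are at most $(5/6)^T\Delta+12\le13$, and every vertex owns at most $D$ edges. Together with Claim~\ref{cl:room}, this shows that Claim~\ref{cl:donate} applies, with $E=5$. By Claim~\ref{cl:diffuse}, the total error is at most $E_0=12$.

Step~1 is a maximal independent set problem on the short cycles, where two cycles are adjacent if they share an edge. This graph has size $n^{O(1)}$ and maximum degree $\Delta^{O(k)}$, and one round on it can be simulated in $O(k)$ rounds. By Theorem~\ref{thm:mis}, Step~1 takes $(\log\log n)^{O(1)}$ rounds. So do the other steps, because $T$, $k$ and $D$ are polynomial in $\log\log n$.
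\end{proof}

\subsection{Arbitrary Distributions}

\begin{lemma}\label{lem:owned}
If each vertex owns at most $L=(\log n)^{O(1)}$ edges, then even edges can be allocated with error $O(1)$ in $(\log\log n)^{O(1)}$ rounds w.h.p.
\end{lemma}
\begin{proof}
Set aside $J$ by Claim~\ref{cl:donate}, and let $\Delta=\lceil12E_0L^2\rceil$. Each vertex $v$ divides its other edges among $\lceil d(v)/\Delta\rceil$ virtual vertices of degree at most $\Delta$. Lemma~\ref{lem:small} allocates these edges with error at most $E_0\lceil d(v)/\Delta\rceil\le d(v)/(12L^2)+E_0$ at $v$. Allocating $J$ reduces this to $E_0+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run $\A_{sparse}$. The integral balls commit, and at most $n^2$ balls remain. Apply Lemma~\ref{lem:sample} with $K=\Lambda^{175}$ and a power of two $Q\in[K\log n,2K\log n]$. So far, the error is $O(1)$.

For $j=\log_2Q,\dots,1$, we turn multiples of $2^{-j}$ into multiples of $2^{1-j}$ as follows. The entries of a ball sum to $1$, so an even number of them are odd multiples of $2^{-j}$. The ball pairs up the corresponding bins. Each such pair becomes an even edge and keeps its owner. A ball creates at most one edge at any bin, and supports do not grow. By Lemma~\ref{lem:sample}, every bin therefore owns $O(KQ^2)=(\log n)^{O(1)}$ edges.

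Allocate these edges by Lemma~\ref{lem:owned}. For each edge, its ball moves mass $2^{-j}$ to the bin that received the edge from the bin that did not. The load of a bin changes by $2^{1-j}$ times its error in Lemma~\ref{lem:owned}. These changes sum to $O(1)$ over all $j$. After $\log_2Q=O(\log\log n)$ levels, every ball is integral.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
Treat each edge as a ball that is uniform on its endpoints, and orient it towards the bin that receives it. For the coloring, first orient the edges arbitrarily and split each vertex into two bins, one for its outgoing and one for its incoming edges. Apply Theorem~\ref{thm:main}, and color an edge red if and only if it is allocated to its tail. At each of the two bins of a vertex, the numbers of red and blue edges differ by $O(1)$.
\end{proof}

\section{The Lower Bound}
An orientation is \emph{sinkless} if every vertex has an outgoing edge. For every fixed $d\ge3$, computing a sinkless orientation of $d$-regular $n$-vertex graphs w.h.p.\ takes $\Omega(\log\log n)$ rounds in the LOCAL model~\cite{BFH16,CKP19}.

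\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $d>\max\{2E,2\}$. Given a $d$-regular graph, let its vertices be the bins and its edges be balls that are uniform on their endpoints. Then $m=dn/2$, and all $\mu_b$ equal $d/2$. An allocation algorithm can be simulated on the graph with constant overhead. If its error is at most $E$, then every vertex receives an edge. Orienting each edge away from the vertex that receives it gives a sinkless orientation.
\end{proof}

\section{Conclusion}
When only rounds are counted, the deviations of a random allocation can be reduced to a constant in $(\log\log n)^{O(1)}$ rounds, whatever distributions the balls use. We have not optimized the exponent or the constants, some of which are very large.

We leave three questions open. Is constant error possible in $O(\log\log n)$ rounds, matching Theorem~\ref{thm:lower}? Can it be achieved with $O(m)$ short messages, as in the uniform case? And does Theorem~\ref{thm:main} extend to weighted balls, with an error proportional to the largest weight?

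\end{document}
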